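# The Price of Anarchy of Repeated Resource-Sharing Games with Fair Reward Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much welfare survives in a resource-sharing game when the players aim for, or can be held to, their worst-case rewards. Each of $m$ players repeatedly chooses a set of resources from its own family of allowed sets, and the reward of a resource is split equally among its users. Every equilibrium of the one-slot game is known to achieve half of the optimal welfare. We prove that the maximin values of the players always sum to at least a $(\varphi^{\sqrt5}-o(1))\,m^{-1/\varphi}$ fraction of the optimum, where $\varphi$ is the golden ratio. Both the exponent and the constant are tight. This gives the efficiency of worst-case learning. It also gives the price of anarchy of the repeated game for every discount factor, up to a factor $1+o(1)$. That price rises from $2$ for myopic players to about $0.341\,m^{0.618}$ for patient ones. The same exponent holds for all monotone submodular welfare functions under Shapley sharing. For patient players, no rule for splitting a resource improves on the equal split by more than a factor $2+o(1)$.

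## I. Introduction

We study a game that $m\ge2$ players play on $n$ resources in time slots $t\in\{1,2,\dots\}$. Player $i$ has a nonempty family $\mathcal F_i$ of sets of resources, called actions. In slot $t$ the players simultaneously choose actions $\mathcal A_i(t)\in\mathcal F_i$, using private randomness. Resource $k$ then yields a reward $W_k(t)\ge0$, which is split equally among the $S_k(t)$ players who chose it. The reward vector is drawn afresh in every slot from a fixed distribution with means $E_1,\dots,E_n$. A player observes $(W_k(t),S_k(t))$ only for the resources it chose.

Wijewardena and Neely [1] studied the case in which every $\mathcal F_i$ consists of all $r$-element sets. We allow the families to differ, as they do when wireless users can reach different channels or have different numbers of radios.

If a profile $\mathcal A=(\mathcal A_1,\dots,\mathcal A_m)$ places $S_k$ players on resource $k$, the expected reward of player $i$ is
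$$u_i(\mathcal A)=\sum_{k\in\mathcal A_i}\frac{E_k}{S_k}.\tag{1}$$
The *welfare* of the profile is $\sum_iu_i(\mathcal A)$, which is the total mean of the chosen resources. Its maximum is denoted by $\mathrm{OPT}$ and is assumed to be positive.

### A. Worst-Case Expected Reward

For a distribution $p$ on $\mathcal F_i$, let $f_i^{\rm worst}(p)=\min_{\mathcal A_{-i}}\mathbb E_{\mathcal A_i\sim p}\{u_i(\mathcal A_i,\mathcal A_{-i})\}$. The *security value* of player $i$ and the sum of these values are
$$v_i=\max_p f_i^{\rm worst}(p),\qquad V=\sum_{i=1}^m v_i .$$
Let $p_i(t)$ be the distribution of $\mathcal A_i(t)$ given the history of player $i$. We call a policy *worst-case optimal* if $\frac1T\sum_{t=1}^T\mathbb E\{f_i^{\rm worst}(p_i(t))\}\to v_i$. Such a policy earns at least $v_i$ in the long run, whatever the other players do. The main result of [1] is a worst-case optimal policy for their game that does not know the means.

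Two reasons for studying $v_i$ are given in [1]. It can be secured without cooperation, and it measures how severely a player can be punished in a repeated game. Both raise the question of how much of the optimal welfare the security values account for. Define
$$\kappa_m=\inf\frac{V}{\mathrm{OPT}},$$
where the infimum is over all $m$-player games. Clearly $\kappa_m\ge1/m$, since a player receives at least a $1/m$ share of every resource it chooses.

### B. Discounted Expected Reward

Suppose now that the means are known and that, for a discount factor $\delta\in[0,1)$, player $i$ maximizes
$$U_i=(1-\delta)\sum_{t=1}^\infty\delta^{t-1}\,\mathbb E\{u_i(\mathcal A(t))\}.$$
The *price of anarchy* $\mathrm{PoA}_m(\delta)$ is the supremum of $\mathrm{OPT}/\sum_iU_i$ over all $m$-player games and all Nash equilibria of the repeated game. The case $\delta=0$ is the one-slot game. When $\delta>0$, the threat of punishment can sustain outcomes that are worse than every one-slot equilibrium.

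### C. Related Work

The price of anarchy was introduced in [2]. For the one-slot game above it is at most $2$, and this extends to valid utility games with submodular welfare [3], [4]. Exact values and optimal utility designs for covering games are given in [5].

Much work has extended such bounds to repeated play. The factor $2$ holds when all players have vanishing external regret [6]. Roughgarden's smoothness framework [7] explains this, and the outcomes to which smoothness bounds apply are characterized in [8]. There are further extensions to regret against changing benchmarks [9] and to Markov policies in games with decoupled dynamics [10]. These results do not cover general equilibria of the repeated game, in which a player accepts positive regret because a deviation would be punished. They do not cover worst-case optimal policies either. Cycles of best responses are another source of inefficiency, and can cost a factor linear in $m$ in valid utility games [11].

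The folk theorem [12] describes the equilibrium payoffs of patient players in terms of punishment levels, which are hard to compute in general [13]. It does not say how small these levels can be relative to the optimum. Repeated congestion games are studied in [14], maximin values of coalitions in routing games in [15], and comparisons between maximin and Nash payoffs in [16]. We know of no earlier determination of the order of $\kappa_m$, or of $\mathrm{PoA}_m(\delta)$ for patient players.

We borrow three standard ideas. These are the smoothness inequality of [3], [7], the indexing of resources by sets of players in extremal examples, and Abreu's strategy profiles that punish the latest deviator [17].

### D. Background on Resource-Sharing Games

The game (1) is a congestion game [18], also known as a market sharing game [4]. It belongs to the wider class of games in which a welfare function is divided according to the Shapley value [19].

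Let $F$ be a monotone submodular function on sets of resources, with $F(\varnothing)=0$, and write $F(\mathcal A\mid\mathcal B)=F(\mathcal A\cup\mathcal B)-F(\mathcal B)$. Let $\mathcal I(q)$ be a random set that contains each player independently with probability $q$. In a *submodular game* the welfare is $F(\bigcup_i\mathcal A_i)$, and player $j$ receives its Shapley value. By Owen's formula [20], this is
$$u_j(\mathcal A)=\int_0^1\mathbb E\Big\{F\Big(\mathcal A_j\Bigm|\bigcup_{h\in\mathcal I(q)\setminus\{j\}}\mathcal A_h\Big)\Big\}\,dq .\tag{2}$$
These rewards sum to the welfare. For $F(\mathcal B)=\sum_{k\in\mathcal B}E_k$ they reduce to (1), because $\int_0^1(1-q)^{S-1}dq=1/S$. Other choices of $F$ model facility location and the spread of influence.

### E. Contributions

Let $\varphi=(1+\sqrt5)/2$. Our main results, Theorems 2 and 3, are that as $m\to\infty$,
$$\kappa_m=(1+o(1))\,\varphi^{\sqrt5}\,m^{-1/\varphi},$$
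and, uniformly in $\delta\in[0,1)$,
$$\mathrm{PoA}_m(\delta)=(1+o(1))\,\frac{2-\delta}{1-\delta+\delta\,\varphi^{\sqrt5}\,m^{-1/\varphi}} .\tag{3}$$
Pure subgame-perfect equilibria already attain (3). The first formula is also the fraction of the optimum that is guaranteed when all players use worst-case optimal policies (Corollary 1). Both formulas hold up to constant factors for the class of all submodular games (Theorem 1 and Theorem 3(a)).

We then identify the asymmetry that causes the loss (Theorems 4–6).

| Action families | Smallest value of $V/\mathrm{OPT}$ |
|---|---|
| The same for all players, as in [1] | $m/(2m-1)$ |
| Up to $r$ resources from a player-specific set | $\Theta(m^{-1/2})$ |
| Up to $r_i$ resources from a player-specific set | $\Theta(m^{-1/\varphi})$ |

Finally, no rule for dividing a resource among its users improves $\kappa_m$ by more than a factor $2+o(1)$ (Theorem 7). If each of $S$ users receives the fraction $S^{-\gamma}$, where $0<\gamma<2$, the exponent $1/\varphi$ becomes the positive root of $\rho^2+\rho=\gamma$ (Theorem 8).

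### F. Notation

The *mass* of a set of resources is the sum of their means. We fix an optimal profile $(\mathcal A_1^*,\dots,\mathcal A_m^*)$, denote its loads by $S_k^*$, and put $\mathcal K^*=\bigcup_j\mathcal A_j^*$. Logarithms are natural, and asymptotic notation refers to $m\to\infty$. We use the identities $\varphi^2=\varphi+1$, $\varphi^{-1}+\varphi^{-2}=1$ and $1+2/\varphi=2+\varphi^{-3}=\sqrt5$.

## II. The Sum of the Security Values

We begin with some preliminaries. By the minimax theorem, for each player $i$ there is a random, possibly correlated, profile $(\mathcal A_j^i)_{j\ne i}$ of the other players such that
$$\mathbb E\{u_i(\mathcal A,(\mathcal A^i_j)_{j\ne i})\}\le v_i\quad\text{for every }\mathcal A\in\mathcal F_i .\tag{4}$$
We call this profile the *attack on $i$*, and put $\mathcal A_i^i=\varnothing$. Attacks on different players are sampled independently. These definitions apply to any reward functions $u_i$.

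Let $x^k_{ij}=\mathbb P\{k\in\mathcal A_j^i\}$ and $y_i^k=\sum_jx_{ij}^k$. For the rewards (1), Jensen's inequality and (4) give
$$\sum_{k\in\mathcal A}\frac{E_k}{1+y_i^k}\le v_i\quad\text{for every }\mathcal A\in\mathcal F_i .\tag{5}$$

The exponent has the following source. A player has a small security value only if many others can reach its resources. This access raises the security values of the attackers, unless they can in turn be attacked on the same resources, and so on. If the successive layers of attackers have sizes $\xi_1,\xi_2,\dots$, the gain of layer $l+1$ is proportional to $\xi_l\xi_{l+1}/\xi_{l+2}$. Balancing these gains leads to a Fibonacci recurrence for $\log\xi_l$, with the following solution.

**Lemma 1.** *For $\alpha\ge1$ and $l\ge0$, let $\xi_l=\varphi^{-l}\alpha^{1-(-1/\varphi)^l}$. Then:*

*(a) $\xi_0=1$, $\xi_1=\alpha^\varphi/\varphi$, and $\xi_l\le\varphi^{-l}\alpha^\varphi$.*

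*(b) $\xi_l\xi_{l+1}/\xi_{l+2}=\varphi^{1-l}\alpha$, and these terms sum to $\varphi^3\alpha$.*

*(c) $\sum_l\xi_l\xi_{l+1}\le\alpha^{\sqrt5}$.*

*Proof.* Part (a) holds since the exponent of $\alpha$ is largest at $l=1$. Part (b) holds since $\theta=-1/\varphi$ satisfies $1+\theta=\theta^2$. For (c), the exponent of $\alpha$ in $\xi_l\xi_{l+1}$ is $2-\theta^l\varphi^{-2}\le\sqrt5$, and $\sum_l\varphi^{-2l-1}=1$. ∎

### A. A Bound for All Submodular Games

The next lemma is used here with $C=\gamma=1$. The general form is needed for Theorem 8.

**Lemma 2.** *Let $F$ be monotone submodular with $F(\varnothing)=0$, and let $C,\gamma>0$. Suppose that for all $j$, all $\mathcal A\in\mathcal F_j$ and all $q\in(0,1]$,*
$$\mathbb E\Big\{F\Big(\mathcal A\Bigm|\bigcup_{h\in\mathcal I(q)}\mathcal A_h^j\Big)\Big\}\le Cv_jq^{-\gamma}.\tag{6}$$
*Then every sequence in $(0,m]$ with $\xi_0=1$ and $\xi_l\to0$ satisfies*
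$$\mathbb E\Big\{F\Big(\bigcup_{j\in\mathcal I(\xi_1/m)}\mathcal A_j^*\Big)\Big\}\le CVm^{\gamma-1}\sum_{l=0}^\infty\frac{\xi_l\xi_{l+1}}{\xi_{l+2}^\gamma}.$$

*Proof.* Put $q_l=\xi_l/m$. Let $\mathcal I_1,\mathcal I_2,\dots$ be independent of each other and of the attacks, with $\mathcal I_l$ distributed as $\mathcal I(q_l)$. Define
$$\mathcal Z_0=\bigcup_{j\in\mathcal I_1}\mathcal A_j^*,\qquad \mathcal Z_l=\bigcup_{i\in\mathcal I_l}\ \bigcup_{j\in\mathcal I_{l+1}}\mathcal A_j^i\quad(l\ge1).$$
For $l\ge1$,
$$
\begin{aligned}
\mathbb E\{F(\mathcal Z_l)-F(\mathcal Z_{l+1})\}
&\le_{(a)}\mathbb E\Big\{\sum_{i\in\mathcal I_l}\sum_{j\in\mathcal I_{l+1}}F\Big(\mathcal A_j^i\Bigm|\bigcup_{h\in\mathcal I_{l+2}}\mathcal A_h^j\Big)\Big\}\\
&\le_{(b)}\sum_{i\ne j}q_lq_{l+1}\,Cv_jq_{l+2}^{-\gamma}\ \le\ CVm^{\gamma-1}\frac{\xi_l\xi_{l+1}}{\xi_{l+2}^\gamma}.
\end{aligned}
$$
Step (a) uses monotonicity, submodularity, and the fact that $\mathcal Z_{l+1}$ contains $\bigcup_{h\in\mathcal I_{l+2}}\mathcal A_h^j$ whenever $j\in\mathcal I_{l+1}$. In step (b) the terms with $i=j$ vanish. For $i\ne j$, the action $\mathcal A_j^i\in\mathcal F_j$ and the sets $\mathcal I_l,\mathcal I_{l+1}$ are independent of $\mathcal I_{l+2}$ and of the attack on $j$, so (6) applies.

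For $l=0$, the same argument with the actions $\mathcal A_j^*$ gives the bound $\sum_jq_1Cv_jq_2^{-\gamma}=CVm^{\gamma-1}\xi_0\xi_1/\xi_2^\gamma$. Finally, $\mathbb P\{\mathcal I_l\ne\varnothing\}\le\xi_l\to0$, so $\mathbb E\{F(\mathcal Z_l)\}\to0$. Summing over $l$ proves the lemma. ∎

**Theorem 1.** *Every submodular game with $m$ players satisfies*
$$\mathrm{OPT}\le\varphi^{2+\varphi}m^{1/\varphi}\,V\le6\,m^{1/\varphi}\,V .$$

*Proof.* The integrand in (2) is nonnegative and nonincreasing in $q$. Hence its value at $q$ is at most $u_j(\mathcal A)/q$, and (4) gives (6) with $C=\gamma=1$.

Take the sequence of Lemma 1 with $\alpha=(\varphi m)^{1/\varphi}$. Then $\xi_1=m$ and all $\xi_l\le m$. The left side in Lemma 2 is $\mathrm{OPT}$, and the right side is $\varphi^3\alpha V=\varphi^{2+\varphi}m^{1/\varphi}V$. ∎

### B. The Layered Game

Fix $m\ge4$, and take the sequence of Lemma 1 with $\alpha=((m-1)/\varphi^2)^{1/\varphi^2}$. With this choice,
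$$\epsilon_m:=\varphi^{\sqrt5}(m-1)^{-1/\varphi}=\frac1{\xi_1}=\frac{\varphi^3\alpha}{m-1}.\tag{7}$$
Let $d_l=\lfloor\xi_l\rfloor$. Then $d_0=1$, and $\sum_ld_l\le\varphi^2\alpha^\varphi\le m-1$ by Lemma 1(a).

The *layered game* has one resource for each sequence $(\mathcal L_0,\mathcal L_1,\dots)$ of pairwise disjoint sets of players with $|\mathcal L_l|=d_l$. All resources have the same deterministic reward, and the total mass is $m$. Player $j$ has the following actions.

- $\mathcal O_j$ consists of the resources with $\mathcal L_0=\{j\}$.
- For each $i\ne j$, $\mathcal B_j^i$ consists of the resources for which $i\in\mathcal L_l$ and $j\in\mathcal L_{l+1}$ for some $l$.

**Lemma 3.** *The layered game has the following properties.*

*(a) Each $\mathcal O_j$ has mass $1$, and $\mathrm{OPT}=m$.*

*(b) Each $\mathcal B_j^i$ has the same mass $\beta_m$, and $\beta_m\to0$.*

*(c) If every $h\ne j$ plays $\mathcal B_h^j$, then every action of $j$ earns at most $\epsilon_m$.*

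*Proof.* The sets $\mathcal O_j$ partition the resources into equal parts, which gives (a).

The resources with $i\in\mathcal L_l$ and $j\in\mathcal L_{l+1}$ have mass $d_ld_{l+1}/(m-1)$. Lemma 1(c) gives $\beta_m\le\alpha^{\sqrt5}/(m-1)$. This tends to $0$ since $\sqrt5<\varphi^2$, which proves (b).

In (c), a resource with $j\in\mathcal L_l$ is chosen by exactly $d_{l+1}$ opponents, namely the members of $\mathcal L_{l+1}$. Hence $\mathcal O_j$ earns $1/(1+d_1)\le1/\xi_1=\epsilon_m$, and $\mathcal B_j^i$ earns
$$\frac1{m-1}\sum_l\frac{d_ld_{l+1}}{1+d_{l+2}}\le\frac1{m-1}\sum_l\frac{\xi_l\xi_{l+1}}{\xi_{l+2}}=\epsilon_m .\tag{8}$$
∎

For example, when $m=10^4$ the layer sizes are $1,101,2,11,2,2,1$. Each player can then be held below one percent of its reward in the optimal profile.

### C. Finding the Leading Constant

Theorem 1 and Lemma 3 show that $\kappa_m=\Theta(m^{-1/\varphi})$. The constant comes from an inequality for matrices, which we will apply to each resource separately.

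**Lemma 4.** *For a square matrix with entries $x_{ij}\in[0,1]$, define*
$$y_i=\sum_jx_{ij},\qquad D=1+\max_iy_i,\qquad Q=\sum_{i,j}\frac{x_{ij}}{1+y_j}.$$
*For every $\eta\in(0,1/2)$ there is a number $D_0$, depending only on $\eta$, such that $D\ge D_0$ implies*
$$Q\ge(1-\eta)^4\,\varphi^{2+\varphi}\,D^{1/\varphi}.$$

*Proof.* Put $c=\varphi^{2+\varphi}$ and $K=D^{1/\varphi}$. We may assume that $D\ge2$ and $Q\le cK$. The weights $w_l=\varphi^{-l-2}$, $l\ge0$, satisfy
$$\sum_lw_l=1,\quad w_l=w_{l+1}+w_{l+2},\quad w_0+w_1=\frac1\varphi,\quad-\sum_lw_l\log w_l=\log c.\tag{9}$$

Consider the following random walk on the indices. It starts at an index $J_0$ with the largest row sum. From an index $i$ with $y_i\ge1$, it moves to $j$ with probability $x_{ij}/y_i$. It stops at the first time $\tau\in\{1,2,\dots,\infty\}$ at which $y_{J_\tau}<1$. Put $Y_{-1}=1$ and $Y_l=y_{J_l}$ for $0\le l\le\tau$, and define
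$$T_l=\frac{Y_{l-1}Y_l}{1+Y_{l+1}}\quad(0\le l<\tau),\qquad T_l=0\quad(l\ge\tau).$$
We first prove three claims.

**Claim 1.** *For every $l\ge0$ and every set $\mathcal M$ of indices,*
$$\mathbb E\{T_l\mathbf 1_{[l<\tau,\,J_l\in\mathcal M]}\}\le Q(\mathcal M):=\sum_{i\in\mathcal M}\sum_j\frac{x_{ij}}{1+y_j}.$$

For $l=0$, the left side equals $Q(\mathcal M\cap\{J_0\})$. For $l\ge1$, condition on $\tau>l-1$ and $J_{l-1}=h$. The conditional expectation is
$$\sum_{i\in\mathcal M:\,y_i\ge1}\ \sum_j\frac{x_{hi}}{y_h}\cdot\frac{x_{ij}}{y_i}\cdot\frac{y_hy_i}{1+y_j}\le Q(\mathcal M),$$
since $x_{hi}\le1$. This proves the claim.

Put $Z_l=1+Y_l$ for $0\le l\le\tau$, and $Z_l=1$ for $l=-1$ and for $l>\tau$. For $l\ge0$, define
$$H_l=\frac{Z_{l-1}Z_l}{Z_{l+1}},\qquad s_l=\log\frac{H_l}K .$$

**Claim 2.** *On every path of the walk, $\sum_lw_ls_l=0$.*

The series $\sum_lw_l\log H_l$ can be rearranged freely because $1\le Z_l\le D$. By (9), the coefficient of $\log Z_l$ is $w_{l+1}+w_l-w_{l-1}=0$ for $l\ge1$, and it is $1/\varphi$ for $l=0$. Since $Z_{-1}=1$ and $Z_0=D$, the series equals $\log K$. This proves the claim.

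Put $M=2c/\eta$, and let $G$ be the event that $T_l\le2^lMK$ for all $l$. Claim 1 gives $\mathbb E\{T_l\}\le cK$. By Markov's inequality and the union bound, $\mathbb P\{G\}\ge1-\eta$. Define
$$b_l=\log(2^{l+4}M),\qquad e_l=1-(-1/\varphi)^{l+1}.$$

**Claim 3.** *There are constants $C_l$, depending only on $l$ and $\eta$, such that on $G$, for all $l\ge0$,*
$$s_l\le b_l\quad\text{and}\quad|\log Z_l-e_l\log K|\le C_l .$$

For $l<\tau$ we have $Y_{l-1},Y_l\ge1$, so $H_l\le4T_l$. If $\tau$ is finite, then $Z_\tau<2$. In that case $H_\tau\le Z_\tau^2H_{\tau-1}\le16T_{\tau-1}$, and $H_l\le2$ for $l>\tau$. Hence $s_l\le b_l$ on $G$.

Claim 2 now gives $w_ls_l\ge-\sum_hw_hb_h$. Thus $|s_l|$ is bounded in terms of $l$ and $\eta$. We have
$$\log Z_{l+1}=\log Z_l+\log Z_{l-1}-\log K-s_l,\qquad e_{l+1}=e_l+e_{l-1}-1,$$
and $\log Z_l=e_l\log K$ for $l\in\{-1,0\}$. The second assertion follows by induction on $l$.

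We now combine the claims. Apply the inequality $\exp(s)\ge a(1+s-\log a)$ with $a=cw_l$. By Claims 2 and 3, on $G$,
$$\sum_{l=0}^L\exp(s_l)\ge c\sum_{l=0}^Lw_l\big(1-\log(cw_l)\big)-c\sum_{l>L}w_lb_l .$$
By (9), the right side tends to $c$ as $L\to\infty$. Fix $L$, depending only on $\eta$, for which it is at least $(1-\eta)c$.

The numbers $e_0,\dots,e_L$ are positive and distinct. Hence, for $D$ at least some $D_0(\eta)$, the intervals
$$[\,e_l\log K-C_l,\ e_l\log K+C_l\,],\qquad0\le l\le L,$$
are disjoint and lie to the right of $\log(1/\eta)$. Let $\mathcal M_l$ be the set of indices $i$ for which $\log(1+y_i)$ lies in the $l$-th interval. These sets are disjoint.

On $G$ we have $Z_l>1/\eta>2$ for $0\le l\le L$. Consequently $\tau>L$, and for these $l$ we have $J_l\in\mathcal M_l$ and $T_l\ge(1-\eta)^2H_l$. By Claim 1,
$$Q\ge\sum_{l=0}^LQ(\mathcal M_l)\ge\sum_{l=0}^L\mathbb E\{T_l\mathbf 1_G\}\ge(1-\eta)^2K\,\mathbb E\Big\{\mathbf 1_G\sum_{l=0}^L\exp(s_l)\Big\}\ge(1-\eta)^4cK .$$
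∎

**Theorem 2.** *We have $\kappa_m\le\epsilon_m$ for all $m\ge4$, and*
$$\lim_{m\to\infty}m^{1/\varphi}\kappa_m=\varphi^{\sqrt5}\approx2.933 .$$

*Proof.* The upper bound follows from Lemma 3. For the lower bound, fix any game and any $\eta\in(0,1/2)$. Let $D_k$ and $Q_k$ be the quantities of Lemma 4 for the matrix $(x_{ij}^k)$.

First apply (5) to player $j$ with the action $\mathcal A_j^*$, and sum over $j$. Next apply (5) to player $j$ with the action $\mathcal A_j^i$, take expectations, and sum over all pairs $i\ne j$. These two steps give
$$V\ge\sum_{k\in\mathcal K^*}\frac{E_k}{D_k},\qquad(m-1)V\ge\sum_kE_kQ_k .$$
Since $\varphi^{-2}+\varphi^{-1}=1$, it follows that
$$V\ge\sum_{k\in\mathcal K^*}E_k\Big(\frac1{\varphi^2}\cdot\frac1{D_k}+\frac1\varphi\cdot\frac{Q_k}m\Big).$$

If $D_k\ge D_0$, the weighted arithmetic–geometric mean inequality and Lemma 4 bound the bracket below by
$$D_k^{-1/\varphi^2}\Big(\frac{Q_k}m\Big)^{1/\varphi}\ge\Big(\frac{(1-\eta)^4\varphi^{2+\varphi}}m\Big)^{1/\varphi}=(1-\eta)^{4/\varphi}\,\varphi^{\sqrt5}\,m^{-1/\varphi}.$$
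If $D_k<D_0$, the bracket is at least $1/(\varphi^2D_0)$. This exceeds the same bound once $m$ is large in terms of $\eta$. Since $\sum_{k\in\mathcal K^*}E_k=\mathrm{OPT}$ and $\eta$ is arbitrary, the theorem follows. ∎

**Corollary 1.** *Suppose that every player uses a worst-case optimal policy.*

*(a) In every game, the time-average expected welfare has lower limit at least $\kappa_m\mathrm{OPT}$.*

*(b) There are games in which, for all such policies, it converges to at most $(1+o(1))\kappa_m\mathrm{OPT}$.*

*Proof.* Part (a) holds since each player earns at least $v_i$ in the long run.

For (b), take the layered game. Give each player a private resource of mean $\epsilon'=(1+1/m)\epsilon_m$, and a new action that consists of this resource alone. By Lemma 3(c), a distribution that puts probability $\pi$ on the old actions has worst-case reward at most $\epsilon'-\pi\epsilon_m/m$. Hence $v_j=\epsilon'$, and a worst-case optimal policy uses the old actions in a vanishing expected fraction of the slots. The time-average welfare tends to $m\epsilon'$, while $\mathrm{OPT}\ge m$. ∎

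## III. Equilibria of the Repeated Game

We first recall the standard tight example for the one-slot game. It has $m$ resources with means $m,1,\dots,1$, and each player chooses any one resource. It is an equilibrium for all players to choose the first resource. The welfare is then $m$, while $\mathrm{OPT}=2m-1$. We call this the *one-slot example*.

We also note that the feedback can be made to reveal all actions. For each player $j$ and each action of $j$, add a resource with reward zero. Put it in that action, in no other action of $j$, and in every action of every other player. Its load is $m$ if $j$ takes that action and $m-1$ otherwise. We call these *monitoring resources*. Adding them changes no reward, and it produces a repeated game with perfect monitoring.

**Theorem 3.** *Let $\delta\in[0,1)$.*

*(a) In every resource-sharing game, and in every submodular game under any feedback, each Nash equilibrium of the repeated game satisfies*
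$$\sum_iU_i\ge\frac{(1-\delta)\,\mathrm{OPT}+\delta V}{2-\delta}.$$

*(b) There is an $m$-player resource-sharing game with a pure subgame-perfect equilibrium that satisfies*
$$\sum_iU_i\le(1+o(1))\,\frac{1-\delta+\delta\epsilon_m}{2-\delta}\,\mathrm{OPT},$$
*where the $o(1)$ term does not depend on $\delta$.*

*Consequently, (3) holds uniformly in $\delta$.*

*Proof.* (a) Let $w(t)$ be the expected welfare in slot $t$, and put $U(t)=(1-\delta)\sum_{t'\ge t}\delta^{t'-t}w(t')$. By (2) and submodularity, every profile satisfies the smoothness inequality
$$\sum_iu_i(\mathcal A_i^*,\mathcal A_{-i})\ge\sum_iF\Big(\mathcal A_i^*\Bigm|\bigcup_j\mathcal A_j\Big)\ge\mathrm{OPT}-F\Big(\bigcup_j\mathcal A_j\Big).$$

Suppose that $\delta>0$. Player $i$ could follow the equilibrium before slot $t$, play $\mathcal A_i^*$ in slot $t$, and afterwards draw its actions independently from a maximin distribution. This deviation is not profitable. Summing over $i$ gives
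$$U(t)\ge(1-\delta)(\mathrm{OPT}-w(t))+\delta V .$$
Since $(1-\delta)w(t)=U(t)-\delta U(t+1)$, we obtain
$$2U(t)\ge(1-\delta)\mathrm{OPT}+\delta V+\delta U(t+1).$$
Taking the infimum over $t$ gives the stated bound for $\inf_tU(t)$, and hence for $U(1)=\sum_iU_i$. For $\delta=0$, the deviation at $t=1$ suffices.

(b) Let $s=\lfloor m^{1/4}\rfloor$, and define
$$\eta=\beta_m+\frac1{s-1}+\frac{s^3}{m-1},\qquad z=\frac{1+\eta}{1-2\eta}\,(1-\delta+\delta\epsilon_m).$$
The number $\eta$ does not depend on $\delta$ and tends to $0$, so we may assume that $s\ge2$ and $\eta<1/2$. It suffices to find an equilibrium with
$$\frac{\sum_iU_i}{\mathrm{OPT}}\le\frac{2m}{2m-1}\cdot\frac z{2-\delta}.\tag{10}$$

**Case 1: $z>1$.** Add monitoring resources to the one-slot example, and repeat its equilibrium in every slot. The ratio is $m/(2m-1)$, which satisfies (10).

**Case 2: $z\le1$.** Start from the layered game. Add a new resource for every triple $(o,\mathcal C,\mathcal P)$, where $\mathcal C$ and $\mathcal P$ are disjoint sets of $s$ and $s^2$ players, and $o\in\mathcal C$. The new resources have equal deterministic rewards and total mass $mz$. We describe sets of new resources by conditions on the triple. For $i\ne j$, the sets
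$$\{o=j\},\qquad\{j\in\mathcal C\},\qquad\{i\in\mathcal C,\ j\in\mathcal P\}$$
have masses $z$, $sz$ and $zs^3/(m-1)$, respectively. Replace the actions of player $j$ by
$$\mathcal N_j=\{j\in\mathcal C\},\qquad\hat{\mathcal O}_j=\mathcal O_j\cup\{o=j\},\qquad\hat{\mathcal B}_j^i=\mathcal B_j^i\cup\mathcal N_j\cup\{i\in\mathcal C,\ j\in\mathcal P\},$$
and add monitoring resources. The actions $\hat{\mathcal O}_j$ cover all the mass, so $\mathrm{OPT}=m(1+z)$.

The strategy profile has states $0,1,\dots,m$ and starts in state $0$.

- In state $0$, every player $j$ plays $\mathcal N_j$.
- In state $i\ge1$, every $j\ne i$ plays $\hat{\mathcal B}_j^i$, and $i$ plays a fixed best response.
- If exactly one player $j$ deviates, the next state is $j$. Otherwise the state is unchanged.

Fix a player $j$. We bound three of its one-slot rewards.

*Compliance in a state other than $j$ earns at least $(1-\eta)z$.* In state $0$ it earns $z$. In state $i$, every new resource with $j\in\mathcal C$ and $i\notin\mathcal C\cup\mathcal P$ has exactly $s$ users. These resources alone give $j$ at least $z(1-(s+s^2)/(m-1))\ge(1-\eta)z$.

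*Any action in a state other than $j$ earns at most $1+\eta$.* Every new resource with $j\in\mathcal C$ is chosen by at least $s-2$ opponents. Hence $\hat{\mathcal O}_j$ earns at most $1+z/(s-1)$. Each other action earns at most $\beta_m+zs/(s-1)+zs^3/(m-1)$. Both bounds are at most $1+\eta$ since $z\le1$.

*Any action in state $j$ earns at most $\epsilon_m+\eta z$.* The old resources give at most $\epsilon_m$, by Lemma 3(c). Every new resource with $j\in\mathcal C$ is chosen by $s-1+s^2$ opponents. Hence the new resources give at most $sz/(s+s^2)+zs^3/(m-1)\le\eta z$.

By the one-shot deviation principle [21], it suffices to check deviations in a single slot. In state $j$, player $j$ already plays a best response and cannot change the state. In any other state, compliance has discounted value at least $(1-\eta)z$. A deviation has value at most
$$(1-\delta)(1+\eta)+\delta(\epsilon_m+\eta z)\le(1-2\eta)z+\eta z=(1-\eta)z .$$
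Hence the profile is subgame perfect. Its welfare is $mz$, which is the fraction $z/(1+z)$ of $\mathrm{OPT}$. Since $z\ge1-\delta$, this satisfies (10).

Formula (3) follows from (a), (b) and Theorem 2. ∎

## IV. Special Action Families

We return to the game of [1], and introduce differences between the players in two steps.

### A. A Common Family

**Theorem 4.** *If $\mathcal F_1=\dots=\mathcal F_m$, then $v_i\ge\mathrm{OPT}/(2m-1)$ for every player, and this is tight. The price of anarchy of this class is exactly $2-1/m$ for every $\delta$.*

*Proof.* Player $i$ can use each of the $m$ actions $\mathcal A_j^*$ and each of the $m-1$ actions $\mathcal A_j^i$. Adding (5) over these actions and taking expectations gives
$$(2m-1)v_i\ge\sum_kE_k\frac{S_k^*+y_i^k}{1+y_i^k}\ge\mathrm{OPT}.$$
Every equilibrium has $U_i\ge v_i$. The one-slot example shows that both bounds are tight. ∎

In particular, if all players run the algorithm of [1] in the game of [1], their long-run welfare is more than half of the optimum.

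### B. Player-Specific Access, Common $r$

**Theorem 5.** *Suppose that $\mathcal F_j$ consists of the subsets of a set $\mathcal R_j$ with at most $r$ elements. Then $V\ge\mathrm{OPT}/(4\sqrt m)$. For all $m$ and $r$, some such game has $V\le2\,\mathrm{OPT}/\sqrt m$.*

*Proof.* Let $N_k$ be the number of players with access to resource $k$. For $k\in\mathcal R_j$, put $\omega_{jk}=E_k/(1+y_j^k)$, and note that $1+y_j^k\le N_k$. Applying (5) to the optimal actions shows that the resources of $\mathcal K^*$ with $N_k\le\sqrt m$ have mass at most $\sqrt m\,V$.

Let $\mathcal T_j$ consist of the $\min\{r,|\mathcal R_j|\}$ resources in $\mathcal R_j$ with the largest values of $\omega_{jk}$. By (5), $\sum_{k\in\mathcal T_j}\omega_{jk}\le v_j$. Hence $\omega_{jk}\le v_j/r$ for $k\in\mathcal R_j\setminus\mathcal T_j$. If $N_k>\sqrt m$, then
$$E_k=\frac1{N_k}\sum_{j:\,k\in\mathcal R_j}\omega_{jk}(1+y_j^k)\le\sum_{j:\,k\in\mathcal T_j}\omega_{jk}+\frac1{\sqrt m}\sum_j\frac{v_j}r(1+y_j^k).$$
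Sum this over the remaining resources of $\mathcal K^*$, using $|\mathcal K^*|\le mr$ and $\sum_ky_j^k\le mr$. Their mass is at most $(1+2\sqrt m)V$. Thus $\mathrm{OPT}\le(1+3\sqrt m)V\le4\sqrt m\,V$.

For the example, give each player $r$ resources of mean $1$. Let $\lfloor\sqrt m\rfloor$ players have access to all resources, and let the others have access only to their own. Then $\mathrm{OPT}=mr$. Players of the first kind have $v_j\le r$, and the others have $v_j\le r/\sqrt m$. Hence $V\le2r\sqrt m$. ∎

### C. Player-Specific Access, Player-Specific $r_j$

**Theorem 6.** *Consider the games in which $\mathcal F_j$ consists of the subsets of a set $\mathcal R_j$ with at most $r_j$ elements. The infimum of $V/\mathrm{OPT}$ over these games is $\Theta(m^{-1/\varphi})$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, take $\alpha$ and $d_l$ as in Section II-B. Choose disjoint groups $\mathcal G_0,\mathcal G_1,\dots$ of players, of sizes $m_l=\lfloor m/((l+1)(l+2))\rfloor$. For large $m$ we have $d_l\le m_l$ for all $l$, since $d_l\le\varphi^{-l}\alpha^\varphi$ and $\alpha^\varphi=o(m)$.

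Keep only those resources of the layered game that have $\mathcal L_l\subseteq\mathcal G_l$ for all $l$, and rescale their total mass to $1$. A player $j\in\mathcal G_l$ has access to the resources with $j\in\mathcal L_l$. Players outside the groups have access to none. Put $r_j=|\mathcal R_j|$ for $j\in\mathcal G_0$, so that $\mathrm{OPT}=1$. For $j\in\mathcal G_{l+1}$ put $r_j=|\mathcal B_j^i|$, which is the same for all $i\in\mathcal G_l$.

If all $h\in\mathcal G_{l+1}$ play $\mathcal B_h^j$ against $j\in\mathcal G_l$, every resource in $\mathcal R_j$ carries at least $d_{l+1}$ opponents. Hence the security values in $\mathcal G_0$ sum to at most $1/(1+d_1)\le\epsilon_m$.

Every action of a player in $\mathcal G_{l+1}$ has mass at most $d_ld_{l+1}/(m_lm_{l+1})$. If this group is nonempty, its security values therefore sum to at most
$$\frac{d_ld_{l+1}}{m_l(1+d_{l+2})}\le\frac{2(l+1)(l+2)}m\,\varphi^{1-l}\alpha,$$
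by Lemma 1(b). Summing over $l$ gives $V\le\epsilon_m+O(\alpha/m)=O(m^{-1/\varphi})$. ∎

## V. Other Reward Allocation Rules

### A. Unequal Shares

One might try to protect the players by means of priorities or weights. A *sharing rule* gives each member $j$ of the set $\mathcal S$ of users of a resource the fraction $\chi(j,\mathcal S)\ge0$ of its reward, where $\sum_{j\in\mathcal S}\chi(j,\mathcal S)=1$. The rule may depend arbitrarily on the identities of the users, but it is fixed before the action families are known.

**Theorem 7.** *For every sharing rule, there is an $m$-player game with $V\le(2+o(1))\kappa_m\mathrm{OPT}$. For all $\delta$ close enough to $1$, this game has a Nash equilibrium whose welfare $\sum_iU_i$ obeys the same bound. The $o(1)$ term does not depend on the rule.*

*Proof.* Take the layered game, and add the empty action and monitoring resources. Let $\bar\chi_j(d)$ be the expected share of $j$ when it is joined by a uniformly random set of $d$ other players. Choosing $j$ uniformly and then this set is the same as choosing a uniform set of $d+1$ players and then a uniform member. Hence
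$$\sum_j\bar\chi_j(d)=\frac m{1+d}.\tag{11}$$

Let $\hat v_j\ge v_j$ be the largest reward of $j$ when every $h\ne j$ plays $\mathcal B_h^j$. Against this profile, $\mathcal O_j$ earns $\bar\chi_j(d_1)$.

Consider next a uniformly random resource with $i\in\mathcal L_l$ and $j\in\mathcal L_{l+1}$. Its layer $\mathcal L_{l+2}$ is a uniform set of $d_{l+2}$ players other than $j$, conditioned on avoiding $i$. The conditioning event has probability at least $1-\xi_1/(m-1)=1-o(1)$. Bounding the maximum of the two kinds of reward by their sum, we obtain
$$\hat v_j\le\bar\chi_j(d_1)+\frac{1+o(1)}{m-1}\sum_ld_ld_{l+1}\,\bar\chi_j(d_{l+2}).$$
By (11), (7) and (8), $\sum_j\hat v_j\le(2+o(1))m\epsilon_m$. With Theorem 2, this proves the first assertion.

For the second, let $j$ play $\mathcal O_j$ in the first $\min\{m,\lfloor m\hat v_j\rfloor+1\}$ slots of each block of $m$ slots, and the empty action in the rest. If a player $j$ is the first to deviate, every $h\ne j$ plays $\mathcal B_h^j$ forever.

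A player who always plays $\mathcal O_j$ earns $1$ in each slot, which is the most it can earn when $\beta_m\le1$. Every other player averages strictly more than $\hat v_j$ over a block, while a deviation is worth at most $1-\delta+\delta\hat v_j$. Hence the profile is an equilibrium for $\delta$ close to $1$. As $\delta\to1$, its welfare tends to at most $\sum_j\hat v_j+1$, and $1=o(m\epsilon_m)$. ∎

**Note.** The bounds on $V$ in Lemma 3 and Theorem 7 need only $m^2$ resources, up to a factor $1+o(1)$. Sample $m^2$ resources of the layered game independently and uniformly, and give each the mean $1/m$. The reward of each action against the attack is then a sum of independent terms in $[0,1/m]$, with the same expectation as before. Since $\log m=o(m\epsilon_m)$, the Chernoff and union bounds show that, with high probability, each of these $m^2$ rewards is at most $1+o(1)$ times its expectation plus $o(\epsilon_m)$.

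### B. Power-Law Shares

Suppose that each of the $S$ users of resource $k$ receives $E_kS^{-\gamma}$ in expectation. The case $\gamma>1$ models capacity lost to contention, and $\gamma<1$ models a resource whose total output grows with its use. The welfare is still the sum of the rewards.

**Theorem 8.** *Fix $\gamma\in(0,2)$, and let $\rho>0$ solve $\rho^2+\rho=\gamma$. The infimum of $V/\mathrm{OPT}$ over all $m$-player games with these rewards is $\Theta(m^{-\rho})$, with constants that depend only on $\gamma$.*

*Proof.* See Appendix A. ∎

## VI. Conclusions

We determined the fraction of the optimal welfare that the players of a resource-sharing game can secure on their own. It exceeds one half when they share an action family, and it can fall to $(1+o(1))\varphi^{\sqrt5}m^{-1/\varphi}$ in general. This fraction is the efficiency of worst-case learning. Together with the discount factor, it determines the price of anarchy of the repeated game.

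Two constants remain open. For submodular games, our bounds on the leading coefficient are $\varphi^{-2-\varphi}$ and $\varphi^{\sqrt5}$. For unequal sharing rules, we do not know whether any part of the factor $2$ in Theorem 7 can be gained.

## Appendix A: Proof of Theorem 8

We first construct the analogue of the sequence in Lemma 1. Put $\theta=1/(1+\rho)$, so that $1-\theta-\gamma\theta^2=0$. Given a real number $d\ge1$, define $\alpha$ by $\alpha^{1+\theta}=2d$, and let $\xi_l=2^{-l}\alpha^{1-(-\theta)^l}$. Then $\xi_0=1$, $\xi_1=d$ and $\xi_l\le2^{1-l}d$. Moreover,
$$\sum_l\frac{\xi_l\xi_{l+1}}{\xi_{l+2}^\gamma}=\alpha^{2-\gamma}\sum_l2^{2\gamma-1-(2-\gamma)l}=C_\gamma\,d^{\,1-\rho^2},\tag{12}$$
where $C_\gamma$ is finite since $\gamma<2$. The last step uses $2-\gamma=(2+\rho)(1-\rho)$ and $1+\theta=(2+\rho)/(1+\rho)$.

*Upper bound.* Take $d=m^{1/(1+\rho)}$, and build the layered game with layer sizes $\lfloor\xi_l\rfloor$. These sum to at most $1+2d$, which is at most $m$ for large $m$. The profile $(\mathcal O_j)$ shows that $\mathrm{OPT}\ge m$.

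Against the attack of Lemma 3(c), the action $\mathcal O_j$ earns at most $d^{-\gamma}=m^{-\rho}$. By the calculation in (8) and by (12), the action $\mathcal B_j^i$ earns at most $C_\gamma d^{1-\rho^2}/(m-1)=O(m^{-\rho})$. Hence $V/\mathrm{OPT}=O(m^{-\rho})$.

*Lower bound.* Let $F(\mathcal B)$ be the mass of $\mathcal B$. For $q\in(0,1]$ and every integer $X\ge0$,
$$(1-q)^X\le e\cdot e^{-q(1+X)}\le e\,q^{-\gamma}(1+X)^{-\gamma},$$
since $t^\gamma e^{-t}\le1$ for $t\ge0$. Apply this to each resource, with $X$ the number of attackers on it. By (4), condition (6) holds with $C=e$.

Let $\mathcal Q$ be the set of powers of $1/2$ in $[1/m,1]$. For $q\in\mathcal Q$, Lemma 2 and (12) with $d=qm$ give
$$\sum_{k\in\mathcal K^*}E_k\big(1-(1-q)^{S_k^*}\big)\le eC_\gamma Vm^{\gamma-1}(qm)^{1-\rho^2}=eC_\gamma Vm^\rho q^{1-\rho^2}.$$
For each integer $S$ with $1\le S\le m$, some $q\in\mathcal Q$ satisfies $1\le qS<2$. For this $q$ we have $1-(1-q)^S\ge1/2$ and $S^{1-\gamma}\le2q^{\gamma-1}$. Therefore
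$$
\begin{aligned}
\mathrm{OPT}=\sum_{k\in\mathcal K^*}E_k(S_k^*)^{1-\gamma}
&\le4\sum_{q\in\mathcal Q}q^{\gamma-1}\sum_{k\in\mathcal K^*}E_k\big(1-(1-q)^{S_k^*}\big)\\
&\le4eC_\gamma Vm^\rho\sum_{q\in\mathcal Q}q^\rho\ \le\ \frac{4eC_\gamma}{1-2^{-\rho}}\,m^\rho\,V .
\end{aligned}
$$
∎
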